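# A Spanning-Tree Law for the Worst-Case Error of ADMM in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact distributed algorithm can survive unannounced departures by keeping its memory on the links and discarding it when a link disappears. Open ADMM works in this way. This article determines how large its error can become. We first prove a stability theorem for open operators that requires no contraction. It implies that Open ADMM stays bounded on every connected open network of bounded size, for time-varying, nonsmooth convex costs that are uniformly coercive and uniformly bounded near a common point. Up to a polynomial factor, the bound is the square root of the number of spanning trees. We then show that this exponent is sharp. For averaging signals in $[-1,1]$ among at most $n$ agents, the worst-case error is $n^{(1/2+o(1))n}$. It occurs on the complete graph, with constant signals, at most one link down at a time, and arbitrarily long pauses between events. The error is exponential even on bounded-degree expanders, which disproves the polynomial tracking bound previously stated for the algorithm. The same law holds for Laplacian averaging with link memory.

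**Index Terms.** Open multi-agent systems, open operators, ADMM, dynamic consensus, spanning trees, products of projections.

## I. Introduction

Sensors run out of energy, peers disconnect, and wireless links fail without notice. An algorithm that is to remain exact after such events must remove the influence of the agents that are gone. A common remedy is to record on each link what has passed through it, and to erase the record when the link is lost. Versions of this mechanism appear in Flow Updating [7], in sum-preserving protocols [8], and in the Open ADMM of Deplano, Bastianello, Franceschelli and Johansson [1]. It restores exactness once the network stops changing. This article asks what it does while the network keeps changing.

Table I summarizes the guarantees available for optimization in open networks. Decentralized gradient descent is stable but inexact [2]. Dual averaging and subgradient methods have regret bounds [3], [4]. The recent push–pull method of [5] needs announced departures, and its analysis assumes that they cause bounded perturbations. Building on the contraction approach of [6], the work [1] states a pointwise bound for ADMM: if the iteration is paracontractive and departures are slow enough, then the asymptotic error of each of $n$ agents is $O(n)$.

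The true behavior is very different. Let $\Gamma(n,\Delta,k)$ be the largest error that Open ADMM can make by time $k$ when averaging signals in $[-1,1]$ on connected networks with at most $n$ agents and degrees at most $\Delta$. We prove that

$$
n^{-C}\min\{k,\Delta^n\}^{1/2-\varepsilon}\;\le\;\Gamma(n,\Delta,k)\;\le\; n^{C}\min\{k,\Delta^n\}^{1/2}, \tag{1}
$$

where $\varepsilon\to0$ as $\Delta\to\infty$. Thus the error can grow almost like $\sqrt k$ for an exponentially long time, after which it must stop growing.

**Table I.** Guarantees for distributed optimization under persistent network changes.

| Ref. | Algorithm | Costs | Network changes | Guarantee |
|---|---|---|---|---|
| [2] | Gradient descent | Smooth, strongly convex | Replacements | Bounded, inexact |
| [3], [4] | Dual averaging, subgradient | Lipschitz, convex | Restricted population or connectivity changes | Regret |
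| [5] | Push–pull | Smooth, strongly convex | Announced, with bounded perturbations | Bounded error |
| [1] | Open ADMM | Convex, paracontractive iteration | Bounded departure rate | $O(n)$ stated; see Remark 1 |
| **This work** | Open ADMM | Convex, Assumption 2 | Arbitrary, connected | $n^{(1/2+o(1))n}$, with matching lower bound |

The **first contribution** is a stability theorem for open operators that conserve a subspace and dissipate energy only away from it. The bound is the reciprocal of the smallest nonzero maximal minor of an orthonormal basis of that subspace. The closest earlier results concern projections onto finitely many affine subspaces, whose orbits are bounded by theorems of Aharoni, Duchet and Wajnryb [13] and Meshulam [14]; see also [15], [16]. The induction in [16] produces a constant exponential in the square of the number of subspaces. Our proof covers nonlinear operators. It uses a product of sines, as in Meany's determinant inequality [17], at the times when the norm of the state sets a record.

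The **second contribution** is a proof that Open ADMM is stable whenever the network size is bounded, without paracontractivity or any limit on the departure rate. It is known that the dual variables of distributed ADMM have a component that the iteration does not damp, and that cycles govern its spectrum [10]–[12]. In an open network this component is a circulation, and we bound it by counting spanning trees.

The **third contribution** is the matching lower bound. We construct a schedule of link failures that multiplies a circulation by almost $\sqrt\Delta$ for each agent used. The idea of charging elements in series and discharging them in parallel is borrowed from electrical engineering, where flux pumps [18] and switched-capacitor converters [19] use related mechanisms. The reduction to one failure at a time is a quantitative use of cyclic projections [20].

The **fourth contribution** is a set of consequences. The error is exponential on bounded-degree expanders, and also when the only events are single agents leaving and returning. Arbitrarily slow unbounded growth of the network permits divergence. The same law holds for plain averaging with link memory. Large flow variables were already known to harm failure recovery in such protocols [9], but we know of no earlier superpolynomial lower bound.

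*Structure of the manuscript:* Section II treats open operators with a conserved subspace. Section III proves the upper and lower bounds for Open ADMM. Section IV gives applications, and Section V concludes. The proofs of Lemmas 2–5 and Theorem 3 are in the Appendix.

## II. Open Operators with a Conserved Subspace

We use the language of [1]. At time $k=0,1,\dots$ there is a finite set of labels $\mathcal I_k$, and the state $x_k$ has a component $x_k^\ell\in\mathbb R^p$ for each $\ell\in\mathcal I_k$. A label is *remaining* if it belongs to $\mathcal I_k\cap\mathcal I_{k-1}$. It is *arriving* if it belongs to $\mathcal I_k\setminus\mathcal I_{k-1}$, where $\mathcal I_{-1}=\emptyset$. An open iteration sets

$$
x_k^\ell=\mathsf F_k^\ell(x_{k-1})\qquad\text{for every remaining label }\ell, \tag{2}
$$

where the *standard iteration* $\mathsf F_k$ maps $(\mathbb R^p)^{\mathcal I_{k-1}}$ to itself. Arriving components are initialized separately. All norms are Euclidean, and logarithms are natural.

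### A. Conserved subspaces and their condition number

Fix a linear space $\mathcal Z$ of finitely supported real functions on the set of all labels. Let $\mathcal Z(\mathcal I)$ consist of those supported in $\mathcal I$, and write $\langle\nu,x\rangle=\sum_\ell\nu^\ell x^\ell\in\mathbb R^p$. The orthogonal projector $\Pi_{\mathcal I}$ onto $\mathcal Z(\mathcal I)$ acts on each of the $p$ coordinates separately. We put $d(x,\mathcal Z(\mathcal I))=\|x-\Pi_{\mathcal I}x\|$.

**Definition 1 (Condition number).** Let the $N$ columns of $U$ be an orthonormal basis of $\mathcal Z(\mathcal I)$. Then $1/\kappa(\mathcal I)$ is the smallest absolute value of a nonzero $N\times N$ minor of $U$. If $N=0$, set $\kappa(\mathcal I)=1$.

This number does not depend on the basis and is at least one.

Our main example comes from graphs. A *flow* is a function $w$ on ordered pairs of agents with $w^{ij}=-w^{ji}$. Each link counts once in its norm. Its divergence is $(\operatorname{div}w)^i=\sum_jw^{ij}$, and it is a *circulation* if its divergence vanishes.

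**Lemma 1.** *The space of circulations of a connected graph $\mathcal G$ has condition number $\sqrt{\tau(\mathcal G)}$, where $\tau(\mathcal G)$ is the number of spanning trees.*

*Proof.* Let $U_J$ be the submatrix with rows in a set $J$ of $N$ links. It is invertible exactly when no nonzero circulation vanishes on $J$, that is, when the complement of $J$ is a spanning tree. For two such sets, $U_{J'}U_J^{-1}$ maps the values of a circulation on $J$ to its values on $J'$. Expansion in fundamental cycles shows that this matrix and its inverse have integer entries. Hence all $\tau(\mathcal G)$ nonzero minors have the same absolute value. By the Cauchy–Binet formula, their squares sum to one. ∎

### B. A stability result without contraction

**Theorem 1.** *Consider the iteration (2), with $|\mathcal I_k|\le m$ and $\kappa(\mathcal I_k)\le\kappa$ for all $k$. Suppose there are $B,H\ge0$ and $\mu>0$ such that, for all $k$ and $x$:*

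- *(a) $\langle\nu,\mathsf F_{k+1}(x)\rangle=\langle\nu,x\rangle$ for every $\nu\in\mathcal Z(\mathcal I_k)$;*
- *(b) $\|\mathsf F_{k+1}(x)\|^2\le\|x\|^2+B-\mu\, d(x,\mathcal Z(\mathcal I_k))$;*
- *(c) every arriving component has norm at most $H$.*

*Then, with $E=B+mH^2$,*

$$
\|x_k\|\le\min\Big\{\sqrt{(k+1)E},\ \ \kappa\big(\sqrt E+E/\mu+2mH\big)\Big\}.
$$

*Proof.* Dropping components does not increase the norm. Therefore $\|x_0\|^2\le E$ and

$$
\|x_{k+1}\|^2\le\|x_k\|^2+E-\mu\, d(x_k,\mathcal Z(\mathcal I_k)), \tag{3}
$$

which gives the first bound. For the second, we claim that every $M\ge\max_{t\le k}\|x_t\|$ satisfies

$$
\sqrt{M^2-\|\Pi_{\mathcal I_k}x_k\|^2}\ \ge\ M/\kappa-2mH. \tag{4}
$$

List the labels of $\mathcal I_k$ by their most recent arrival time, oldest first. As the list is read, the dimension of $\mathcal Z(\text{prefix})$ grows by zero or one at each label. Let $J_1\subset\dots\subset J_N$ be the prefixes at which it grows. Let $\ell_j$ be the last label of $J_j$, and $t_j$ its most recent arrival time.

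Choose orthonormal vectors $\nu_1,\dots,\nu_N$ whose first $j$ members span $\mathcal Z(J_j)$. Then $\nu_j$ vanishes at $\ell_i$ for $i>j$, and $\delta_j:=|\nu_j^{\ell_j}|$ lies in $(0,1]$. The submatrix with rows $\ell_1,\dots,\ell_N$ is triangular, so $\prod_j\delta_j\ge1/\kappa$.

All labels of $J_j$ are present throughout $[t_j,k]$. By (a), $\langle\nu_i,x_{t_j}\rangle=\langle\nu_i,x_k\rangle$ for $i\le j$. Define

$$
s_j=\Big(M^2-\sum_{i\le j}\|\langle\nu_i,x_k\rangle\|^2\Big)^{1/2}.
$$

Append a dummy component to $x_{t_j}$ so that its norm becomes $M$, and subtract its projections on $\nu_1,\dots,\nu_{j-1}$. The resulting vector $v$ satisfies

$$
\|v\|=s_{j-1},\qquad \|v^{\ell_j}\|\le H,\qquad \|Qv\|=s_j,
$$

where $Q$ projects onto the orthogonal complement of $\nu_j$.

Let $v'$ be $v$ with component $\ell_j$ set to zero. The Cauchy–Schwarz inequality gives $\|\langle\nu_j,v'\rangle\|^2\le(1-\delta_j^2)\|v'\|^2$, and hence $\|Qv'\|\ge\delta_j\|v'\|$. Since $\|v-v'\|\le H$, we obtain

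$$
s_j\ge\delta_j s_{j-1}-2H.
$$

Iterating from $s_0=M$ proves (4).

Now suppose that $M=\|x_{k+1}\|$ is at least as large as all earlier norms. By (3), $d(x_k,\mathcal Z(\mathcal I_k))\le E/\mu$ and $M^2-\|x_k\|^2\le E$. The left side of (4) is therefore at most $\sqrt E+E/\mu$. This bounds every record value of the norm, and so every value. ∎

**Example 1.** The factor $\kappa$ is necessary. Fix $0<\delta\le1/\sqrt2$ and let $\mathcal I_k=\{0,k+1\}$. Let $\mathcal Z$ be the kernel of

$$
\psi(x)=\delta x^0-\sqrt{1-\delta^2}\sum_{\ell\ge1}x^\ell,
$$

so that $\kappa=1/\delta$. Let each $\mathsf F_k$ project onto $\{\psi=1\}$, and initialize arrivals at zero. The hypotheses hold with $B=5/4$, $\mu=1$ and $H=0$. We have $x^0_{k+1}=(1-\delta^2)x^0_k+\delta$, which tends to $\kappa$, although each standard iteration reaches a fixed point in one step.

## III. Problem of Interest and Worst-Case Error of Open ADMM

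### A. Problem set-up and working assumptions

At time $k$, the agents in $\mathcal V_k$ communicate over a graph $\mathcal G_k$ and seek a minimizer $y_k^\star$ of $\sum_{i\in\mathcal V_k}f_k^i$. Agent $i$ has neighbors $\mathcal N_k^i$ and degree $\eta_k^i$. Agents, links and costs may all change.

**Assumption 1.** Every $\mathcal G_k$ is undirected and connected, has between $2$ and $n$ agents, and has degrees at most $\Delta<n$.

**Assumption 2.** The costs $f_k^i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous. There are $y^\circ\in\mathbb R^p$ and $a,b>0$ such that, for all $i$ and $k$,

$$
f_k^i(y)\ge a\|y-y^\circ\|-b\quad\text{for all }y,\qquad f_k^i(y)\le b\quad\text{if }\|y-y^\circ\|\le a.
$$

Assumption 2 places all local and global minimizers within distance $2b/a$ of $y^\circ$. Unlike the assumptions of [1], it excludes optima that drift to infinity.

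Fix $\alpha\in(0,1)$ and $\rho>0$. In Open ADMM [1], agent $i$ stores a vector $x^{ij}_k$ for each neighbor $j$ and computes

$$
\begin{aligned}
y_k^i&=\operatorname*{argmin}_y\Big\{f_k^i(y)+\tfrac{\rho\eta_k^i}{2}\|y\|^2-\Big\langle\sum_{j\in\mathcal N_k^i}x_k^{ij},\,y\Big\rangle\Big\},\\
x_{k+1}^{ij}&=(1-\alpha)x_k^{ij}-\alpha x_k^{ji}+2\alpha\rho\, y_k^j\qquad\text{if the link survives.}
\end{aligned} \tag{5}
$$

On a link that is new at time $k$, the agent sets $x_k^{ij}=\rho y_k^{i,\star}$, where $y_k^{i,\star}$ minimizes $f_k^i$. The vector $y_k^i$ is its estimate of $y_k^\star$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha,\rho,a,b$.

### B. Stability analysis

Introduce the coordinates

$$
z^{ij}=\tfrac12(x^{ij}+x^{ji}),\qquad w^{ij}=\tfrac12(x^{ij}-x^{ji}).
$$

The state $\xi=(z,w)$ has two labels per link, and $w$ is a flow. Let $\mathcal Z$ consist of the pairs $(0,w)$ in which $w$ is a circulation, and write $\mathcal Z(\mathcal G)$ for those supported on $\mathcal G$. By Lemma 1, its condition number is $\sqrt{\tau(\mathcal G)}$.

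**Lemma 2.** *Consider one step $\xi\mapsto\xi_+$ of (5) on a graph $\mathcal G$ with algebraic connectivity $\lambda$. For ordered pairs of neighbors put $r^{ij}=z^{ij}-\rho y^i$, and put $g^i=\sum_j(x^{ij}-\rho y^i)$. Then $g^i\in\partial f^i(y^i)$ and*

$$
w_+^{ij}=w^{ij}+\alpha\rho(y^j-y^i), \tag{6}
$$

$$
\|\xi_+\|^2=\|\xi\|^2-2\alpha(1-\alpha)\|r\|^2-2\alpha\rho\sum_i\langle y^i,g^i\rangle, \tag{7}
$$

$$
d(\xi,\mathcal Z(\mathcal G))\le K(\|r\|+\|y\|+\|g\|), \tag{8}
$$

*where $K=(1+\rho)\sqrt\Delta+\sqrt{\Delta/\lambda}=O(n^{3/2})$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Under Assumptions 1–2, let $\tau=\sup_k\tau(\mathcal G_k)$, so that $\tau\le\min\{\Delta^{n-1},n^{n-2}\}$. For every $k$, every $i\in\mathcal V_k$ and every minimizer $y_k^\star$,*

$$
\|\xi_k\|+\|y_k^i-y_k^\star\|\le C\min\big\{n\sqrt{k+1},\ n^{7/2}\sqrt\tau\big\},
$$

*where $\xi_k$ is measured in coordinates with $y^\circ=0$.*

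*Proof.* The algorithm commutes with the translation $y\mapsto y-y^\circ$, $x\mapsto x-\rho y^\circ$, so take $y^\circ=0$. We verify the hypotheses of Theorem 1 with $m=n^2$ and $\kappa=\sqrt\tau$.

The increment in (6) sums to zero around every cycle, which gives (a). Condition (c) holds with $H=2\rho b/a$.

For (b), apply the subgradient inequality at a point of norm $a$ in the direction of $g^i$. This gives $b\ge f^i(y^i)+a\|g^i\|-\langle y^i,g^i\rangle$, and therefore

$$
\langle y^i,g^i\rangle\ge a(\|y^i\|+\|g^i\|)-2b. \tag{9}
$$

Combine (7)–(9) with $\|r\|^2\ge\|r\|-1/4$. This yields (b) with $B=O(n)$ and $\mu=cn^{-3/2}$. Thus $E=O(n^2)$, and Theorem 1 bounds $\|\xi_k\|$ as claimed.

Finally, $\|x^{ij}\|\le\sqrt2\|\xi\|$. The definition of $g^i$ and (9) then give $\rho\|y^i\|^2\le\sqrt2\|\xi\|\|y^i\|+2b$. Hence $\|y_k^i-y_k^\star\|\le C(1+\|\xi_k\|)$. ∎

### C. A matching lower bound

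Consider average tracking, where $f_k^i(y)=\frac12(y-u_k^i)^2$ and $|u_k^i|\le1$. Assumption 2 holds with $y^\circ=0$, $a=1$ and $b=2$, and

$$
y_k^i=\frac{u_k^i+\sum_jx_k^{ij}}{1+\rho\eta_k^i}. \tag{10}
$$

Let $\Gamma(n,\Delta,k)$ be the supremum of $|y_t^i-\operatorname{avg}(u_t)|$ over all agents, all times $t\le k$, all such signals, and all networks satisfying Assumption 1.

Our examples use constant signals. Agent $s_-$ has signal $-1$, agent $s_+$ has signal $+1$, and all others have signal $0$. The correct output is always zero.

For a connected graph $\mathcal G$ containing $s_\pm$, let $\mathcal W(\mathcal G)$ be the set of flows supported on $\mathcal G$ with $\operatorname{div}w=-u$. These are the unit flows from $s_-$ to $s_+$. Let $P_{\mathcal G}$ be the orthogonal projector onto this affine space. Flows are always extended by zero outside their graph.

The first lemma shows that waiting on a fixed graph applies $P_{\mathcal G}$.

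**Lemma 3.** *For these signals, the fixed points of the standard iteration on $\mathcal G$ form the set $\hat{\mathcal X}=\{0\}\times\mathcal W(\mathcal G)$. The iteration preserves the projection of $\xi$ onto $\hat{\mathcal X}$, and*

$$
d(\xi_+,\hat{\mathcal X})\le\gamma\, d(\xi,\hat{\mathcal X}),\qquad \gamma^2=1-c/K^2.
$$

*Proof.* See Appendix B. ∎

The second lemma is the main construction. It stores a circulation at each of $L$ levels and uses each level repeatedly to charge the next. Set

$$
q=\big\lfloor\sqrt{\Delta/\log\Delta}\big\rfloor,\qquad L^*=\big\lfloor(1-17/\log\Delta)\,n\big\rfloor. \tag{11}
$$

**Lemma 4 (Circulation pump).** *For sufficiently large $\Delta$ and every $n>\Delta$, there is a connected graph $\mathcal H_0$ with at most $n$ agents and degrees at most $3\Delta/4$, in which $s_\pm$ are leaves, with the following property. For each $1\le L\le L^*$ there are a non-bridge link $(h,v)$ and connected subgraphs $\mathcal G^1,\dots,\mathcal G^S$ containing $s_\pm$, with $S\le5q^{2L}$, such that every flow $w$ satisfies*

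$$
\big(P_{\mathcal G^S}\cdots P_{\mathcal G^1}w\big)^{hv}\ge(q/20)^L.
$$

*Proof.* See Appendix C. ∎

The third lemma reproduces any change of graph by single link failures.

**Lemma 5.** *Let $\mathcal H$ be connected with $n$ agents, and let $\mathcal G$ be a connected subgraph containing $s_\pm$. Let $Q$ be the composition of the projectors $P_{\mathcal H-e}$ over all non-bridge links $e$ of $\mathcal H$ outside $\mathcal G$. For $w\in\mathcal W(\mathcal H)$ and every integer $R\ge0$,*

$$
\|Q^Rw-P_{\mathcal G}w\|^2\le(1-n^{-8})^R\,\|w-P_{\mathcal G}w\|^2.
$$

*Proof.* See Appendix D. ∎

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\rho>0$ there are $C$ and $\Delta_0$ such that (1) holds for all $n>\Delta\ge\Delta_0$ and $1\le k\le\infty$, with*

$$
\varepsilon=C\,\frac{\log\log\Delta}{\log\Delta}.
$$

*In particular,*

$$
\Gamma(n,n-1,\infty)=n^{(1/2+o(1))n}.
$$

*The lower bound is attained with the constant signals above, on a fixed graph $\mathcal H$ of which at most one link is down at any time. For $\Delta=n-1$, one may take $\mathcal H$ complete. For $k=\infty$, consecutive events may be arbitrarily far apart, and the stated error occurs infinitely often.*

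*Proof.* See Appendix E. ∎

### D. Discussion

A circulation cancels in the sums in (10), so the estimates do not reveal it. In our examples, every estimate returns arbitrarily close to the correct value between events if the pauses are long enough. The stored circulation nevertheless grows, and it appears as an error when a link carrying it fails.

The lower bound is adversarial and asymptotic. The threshold $\Delta_0$ is large, and Theorem 2 shows that an exponential error needs exponential time. Sufficiently random failures prevent the effect. Suppose that every link fails at each step with conditional probability at least $\pi$, given the past. Conditions (b) and (c) then give

$$
\mathbb E\|\xi_{k+1}\|^2\le(1-\pi)\,\mathbb E\|\xi_k\|^2+E,
$$

so the mean-square error is $O(n^2/\pi)$. This is consistent with the small errors observed under random churn in [1].

## IV. Applications

### A. Consensus over open networks

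**Corollary 1.** *For average tracking with constant signals in $\{-1,0,1\}$, the following hold.*

- *(a) There are $\gamma<1$ and a degree bound, both independent of $n$, such that for all large $n$ some network on $n$ agents has $\limsup_k\max_i|y_k^i-y_k^\star|\ge e^{cn}$. Every standard iteration contracts the distance to its fixed points by the factor $\gamma$, and at most one link changes at a time.*
- *(b) An error $e^{cn}$ also occurs on bounded-degree networks with at most $n$ agents in which the only events are single agents leaving and returning.*
- *(c) Let $N_k\to\infty$ be nondecreasing, with $N_0>\Delta_0$. There is a network with $|\mathcal V_k|\le N_k$ on which the error is unbounded.*

*Proof.* (a) Fix $\Delta$ large enough that $\varepsilon<1/2$, and use the sparse graph $\mathcal H$ of Appendix E. It contains an expander on all agents except the two leaves $s_\pm$, so its edge expansion is bounded below. Removing a non-bridge link at most halves the size of any cut. By Cheeger's inequality, $\lambda$ is bounded below at all times. Thus $K$ is bounded, and Lemma 3 gives a uniform $\gamma$.

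(b) Subdivide every link of that graph by an agent with signal zero. This multiplies the number of agents by at most a constant. Unit flows on the two graphs correspond bijectively, with distances scaled by $\sqrt2$. The departure and return of the agent on link $e$ therefore implement $P_{\mathcal H-e}$, and the argument of Appendix E applies.

(c) Run the schedule of Theorem 3 on the complete graph with $n=N_0$ agents. Wait until one more agent is permitted, add it with signal zero, and repeat. The argument of Appendix E applies from every state that can be reached in this way. ∎

**Remark 1 (Comparison with the state of the art).** The networks in Corollary 1(a) satisfy all hypotheses of Theorems 2 and 3 in the arXiv version of [1]. In the notation used there, $\sigma=0$ and $\omega=1$, and any fixed $\beta\in(\gamma,1)$ is admissible for large $n$. Those theorems would give an asymptotic error $O(n)$ per agent, so they do not hold as stated.

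The difficulty lies in Lemma 1 of [1]. Its description of the fixed points imposes $z^{ij}=\rho y^\star$ but omits $(\operatorname{div}w)^i\in\partial f^i(y^\star)$. By Lemma 3, the fixed sets for averaging are translates of cycle spaces. When a link on a cycle fails, the projections of a large circulation onto consecutive fixed sets are arbitrarily far apart. The shadow distance used in [1] is then infinite. Exact convergence on a network that eventually stops changing is unaffected.

### B. Averaging with link memory

The phenomenon does not depend on the proximal step. Consider the protocol

$$
y_k^i=u_k^i+\sum_{j\in\mathcal N_k^i}w_k^{ij},\qquad w_{k+1}^{ij}=w_k^{ij}+\frac{y_k^j-y_k^i}{2\Delta}, \tag{12}
$$

with $w^{ij}=0$ on new links. On a fixed network with constant signals, this is ordinary Laplacian averaging. When a link fails, its endpoints undo what they exchanged over it.

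**Corollary 2.** *Theorem 3 also holds for the protocol (12).*

*Proof.* The update conserves sums around cycles. Since the Laplacian has norm at most $2\Delta$ and $\operatorname{div}w=y-u$,

$$
\|w_+\|^2\le\|w\|^2-\frac{2\langle y-u,y\rangle-\|y\|^2}{2\Delta}=\|w\|^2+\frac{\|u\|^2-\|\operatorname{div}w\|^2}{2\Delta}.
$$

The distance from $w$ to the circulations is at most $n\|\operatorname{div}w\|$, as in Appendix A. Theorem 1 therefore gives the upper bound.

Applied with $u=0$ to a difference of trajectories, the same inequality gives convergence to $P_{\mathcal G}w$ with $\gamma^2\le1-1/(2n^3)$. Restored links carry zero flow. Thus Appendix E applies, with no correction needed for the complete graph and no denominator in the final estimate. ∎

### C. Nonsmooth tracking and learning

Theorem 2 covers the other applications considered in [1], provided the data are bounded. The median costs $|y-u_k^i|$ satisfy Assumption 2. The maximum costs, equal to $\frac12(y-u_k^i)^2$ for $y\ge u_k^i$ and $+\infty$ otherwise, satisfy it with $y^\circ$ strictly above the range of the signals. Logistic losses with bounded features and a fixed quadratic regularizer also satisfy it. In each case the estimates remain bounded under arbitrary changes of a connected network of bounded size.

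## V. Conclusions

Open ADMM is stable on networks of bounded size without any contraction hypothesis. Its worst-case error is $n^{(1/2+o(1))n}$, which agrees, to leading order in the exponent, with the square root of the number of spanning trees of the complete graph. Good connectivity, constant signals and slow changes do not remove the exponential dependence. A polynomial guarantee must therefore restrict the pattern of failures or use an algorithm that controls its circulation.

Two questions remain open. One is which fixed graphs permit exponential amplification. The other is the exact exponent when links change only through the arrival and departure of agents.

## References

[1] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

[2] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," in *Proc. IEEE CDC*, 2020, pp. 4885–4890.

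[3] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Optimization in open networks via dual averaging," in *Proc. IEEE CDC*, 2021, pp. 514–520.

[4] N. Hayashi, "Distributed subgradient method in open multiagent systems," *IEEE Trans. Autom. Control*, vol. 68, no. 10, pp. 6192–6199, 2023.

[5] M. Tao, M. Franceschelli, Y. Wei, and J. Cao, "Distributed optimization in open multi-agent systems with directed unbalanced graphs," arXiv:2612.21292, 2026.

[6] M. Franceschelli and P. Frasca, "Stability of open multiagent systems and applications to dynamic consensus," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2326–2331, 2021.

[7] P. Jesus, C. Baquero, and P. S. Almeida, "Fault-tolerant aggregation by flow updating," in *Proc. DAIS*, 2009.

[8] G. Oliva, M. Franceschelli, A. Gasparri, and A. Scala, "A sum-of-states preservation framework for open multi-agent systems with nonlinear heterogeneous coupling," *IEEE Trans. Autom. Control*, 2023.

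[9] G. Niederbrucker, H. Straková, and W. N. Gansterer, "Improving fault tolerance and accuracy of a distributed reduction algorithm," in *SC Companion*, 2012.

[10] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, vol. 66, no. 6, pp. 2620–2635, 2021.

[11] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[12] Q. Li, R. Heusdens, and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[13] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, 1984.

[14] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, 1996.

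[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularization, absolute convergence, and statistics of displacements," preprint, 2019.

[16] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544, 2026.

[17] R. K. Meany, "A matrix inequality," *SIAM J. Numer. Anal.*, vol. 6, 1969.

[18] L. J. M. van de Klundert and H. H. J. ten Kate, "Fully superconducting rectifiers and fluxpumps, Part 1," *Cryogenics*, vol. 21, 1981.

[19] M. S. Makowski and D. Maksimović, "Performance limits of switched-capacitor DC-DC converters," in *Proc. IEEE PESC*, 1995.

[20] I. Halperin, "The product of projection operators," *Acta Sci. Math. (Szeged)*, vol. 23, 1962.

[21] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

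[22] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

## Appendix: Proofs of Lemmas 2–5 and Theorem 3

### A. Proof of Lemma 2

The inclusion $g^i\in\partial f^i(y^i)$ is the optimality condition in (5). The half-sum and half-difference of the state updates are

$$
z_+^{ij}=z^{ij}-\alpha(r^{ij}+r^{ji}),\qquad w_+^{ij}=w^{ij}+\alpha(r^{ij}-r^{ji}).
$$

The second formula is (6). Expanding the squares shows that $\|\xi_+\|^2-\|\xi\|^2$ is the sum, over ordered pairs of neighbors, of

$$
2\alpha^2\|r^{ij}\|^2-2\alpha\langle z^{ij},r^{ij}\rangle-2\alpha\rho\langle w^{ij},y^i\rangle.
$$

Substituting $z^{ij}=r^{ij}+\rho y^i$ and using $g^i=\sum_j(r^{ij}+w^{ij})$ gives (7).

The same two identities give

$$
\|z\|\le\|r\|+\rho\sqrt\Delta\,\|y\|,\qquad \|\operatorname{div}w\|\le\|g\|+\sqrt\Delta\,\|r\|.
$$

The smallest nonzero singular value of the divergence is $\sqrt\lambda$. Hence $w$ is within $\|\operatorname{div}w\|/\sqrt\lambda$ of a circulation, which proves (8). Finally, a connected graph on at most $n$ vertices has $\lambda\ge2(1-\cos(\pi/n))\ge n^{-2}$ [21]. ∎

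### B. Proof of Lemma 3

At a point of $\hat{\mathcal X}$, (10) gives $y=0$. Hence $r=0$ and the point is fixed. The set $\hat{\mathcal X}$ is a translate of $\mathcal Z(\mathcal G)$, so (6) shows that the projection $\hat\xi$ of $\xi$ onto it is preserved.

The difference $\xi-\hat\xi$ is orthogonal to $\mathcal Z(\mathcal G)$. It evolves by the iteration with zero signals, for which $g=y$. Applying (7) and (8) to this difference gives

$$
\|\xi_+-\hat\xi\|^2\le\Big(1-\frac{2\alpha\min\{1-\alpha,\rho\}}{5K^2}\Big)\|\xi-\hat\xi\|^2.
$$

This proves the contraction and excludes other fixed points. ∎

### C. Proof of Lemma 4

*1) The graph.* Take *storage agents* $v_0,\dots,v_{L^*}$ and divide them into groups of $\lfloor\Delta/2\rfloor$ consecutive indices, the last group possibly smaller. Give each group one *hub*, $q^2$ *anchors* and $q^2$ *rungs*. Hubs and anchors are new agents. A rung is a link between two new agents, called its tail and its head. Arrange the rungs of each group in $q$ rows of length $q$. Write $h_j$ for the hub of the group containing $v_j$, and add three more agents $s_-,o,s_+$.

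The tree $\mathcal T$ consists of a path through all hubs, a link from each anchor to its hub, and the path $s_-,h_0,o,s_+$. Call the link from $h_j$ to $v_j$, with this orientation, *coil $j$*. For $j\ge1$, define three graphs using the anchors and rungs of the group of $v_j$:

- $\mathcal K_j$ consists of coil $j$ and the links from $v_j$ to the $q^2$ anchors.
- $\mathcal S_j$ consists of coil $j-1$ and $q$ paths from $v_{j-1}$ to $h_{j-1}$. Each path traverses one row of rungs, each from tail to head, and has length $2q+1$.
- $\mathcal P_j$ consists of coil $j$ and $q^2$ paths of length three, one for each rung, of the form $v_j$, tail, head, $h_j$.

Let $\mathcal H_0$ be the union of all these graphs, the tree $\mathcal T$, and the link $(v_0,o)$.

There are at most $4n/\Delta$ groups, each with $3q^2+1\le4\Delta/\log\Delta$ additional agents. The total number of agents is at most $L^*+4+16n/\log\Delta\le n$. Every degree is at most $\Delta/2+2q^2+q+4\le3\Delta/4$. We take $\Delta$ large enough for these inequalities and for $q\ge40$.

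*2) Two rules for projections.* Write $\Pi_{\mathcal G}$ for the projector onto the circulations of $\mathcal G$. Since $P_{\mathcal G}w-w$ is orthogonal to these circulations,

$$
\Pi_{\mathcal F}P_{\mathcal G}w=\Pi_{\mathcal F}w\qquad\text{if }\mathcal G\text{ contains every cycle of }\mathcal F. \tag{13}
$$

Let $\phi$ be the unit flow on $s_-,h_0,o,s_+$. If a connected subgraph $\mathcal G$ of $\mathcal H_0$ contains $\mathcal T$ but not $(v_0,o)$, then this path consists of bridges. In that case $P_{\mathcal G}w=\phi+\Pi_{\mathcal G}w$.

Next, let $\mathcal L$ consist of a coil and $N$ internally disjoint return paths of length $l$. If $\mathcal L$ meets $\mathcal F$ in one agent only, then $\Pi_{\mathcal F\cup\mathcal L}=\Pi_{\mathcal F}+\Pi_{\mathcal L}$.

Suppose $w$ has value $I$ on the coil and sum $\sigma_i$ along return path $i$. The circulation $\Pi_{\mathcal L}w$ has a constant value $J_i$ along path $i$, and the value $I'=\sum_iJ_i$ on the coil. Projection preserves the sum around each cycle, so $I'+lJ_i=I+\sigma_i$. Therefore

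$$
I'=\frac{I+N^{-1}\sum_i\sigma_i}{1+l/N}. \tag{14}
$$

If all $\sigma_i$ are equal, then $J_i=I'/N$.

*3) The schedule.* Fix $1\le L\le L^*$. Put $\mathcal F_{L+1}=\mathcal T$ and $\mathcal F_j=\mathcal F_{j+1}\cup\mathcal K_j$ for $1\le j\le L$. We define sequences of graphs $\mathsf C_0,\dots,\mathsf C_L$ recursively.

The sequence $\mathsf C_0$ is the single graph obtained from $\mathcal F_1$ by replacing the link $(h_0,o)$ with the path $h_0,v_0,o$. For $j\ge1$, the sequence $\mathsf C_j$ starts with $\mathcal F_{j+1}$ and then repeats the following round $q^2$ times:

$$
\mathsf C_{j-1},\qquad \mathcal F_j\cup\mathcal S_j,\qquad \mathcal F_{j+1}\cup\mathcal P_j,\qquad \mathcal F_j.
$$

All these graphs are connected and contain $s_\pm$. By induction, every graph in $\mathsf C_{j-1}$ contains every cycle of $\mathcal F_j$.

The lengths satisfy $S_0=1$ and $S_j=1+q^2(S_{j-1}+3)$. Hence $S_j+4\le q^2(S_{j-1}+4)$, and $S_L\le5q^{2L}$.

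*4) The gain.* We show that, from any initial flow, the projections in $\mathsf C_j$ leave a value at least $A_j:=(q/20)^j$ on coil $j$. For $j=0$, the coil is a bridge separating $s_-$ from $s_+$, so it carries exactly $1$.

Let $j\ge1$, and let $I$ be the value of $\Pi_{\mathcal F_j}w$ on coil $j$ at the start of a round. After the initial projection on $\mathcal F_{j+1}$, we have $I=0$. Consider a round that starts with $I\ge0$.

- **Charging.** By (13), $\mathsf C_{j-1}$ leaves $\Pi_{\mathcal F_j}w$ unchanged. It leaves a value $J\ge A_{j-1}$ on coil $j-1$. Its last graph contains no endpoint of a rung, so the return paths of $\mathcal S_j$ carry zero.

- **Series connection.** The graph $\mathcal S_j$ meets $\mathcal F_j$ only at $h_{j-1}$. After projection on their union, coil $j$ carries $I$. By (14) with $N=q$ and $l=2q+1$, each link of the return paths carries $J/(3q+1)$.

- **Parallel connection.** The graph $\mathcal P_j$ meets $\mathcal F_{j+1}$ only at $h_j$. Before projection, the first link of each return path of $\mathcal P_j$ carries zero, the rung carries $J/(3q+1)$, and the last link carries either zero or $J/(3q+1)$. By (14), the new value on coil $j$ satisfies
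$$
I'\ge\frac{I+J/(3q+1)}{1+3/q^2}.
$$

- **Storage.** The restriction of the current flow to $\mathcal F_j$ is the sum of $\phi$, a circulation of $\mathcal F_{j+1}$, and $I'\chi$, where $\chi$ is the unit vector of coil $j$. Projection on $\mathcal F_j$ therefore leaves $I'\|\Pi_{\mathcal F_j}\chi\|^2$ on the coil. The circulation that carries $1$ on the coil and returns evenly through the anchors has squared norm $1+2/q^2$. Its inner product with $\chi$ is $1$, so $\|\Pi_{\mathcal F_j}\chi\|^2\ge(1+2/q^2)^{-1}$.

One round thus replaces $I$ by at least $e^{-5/q^2}\big(I+A_{j-1}/(3q+1)\big)$. After $q^2$ rounds, using $q\ge40$,

$$
I\ \ge\ \frac{A_{j-1}}{3q+1}\cdot\frac{1-e^{-5}}{e^{5/q^2}-1}\ \ge\ \frac{A_{j-1}}{3.1\,q}\cdot\frac{0.99\,q^2}{5.1}\ \ge\ \frac q{20}A_{j-1}.
$$

This completes the induction. Take $(h,v)=(h_L,v_L)$, which lies on a cycle through an anchor. ∎

### D. Proof of Lemma 5

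Each set $\mathcal W(\mathcal H-e)$ contains $\mathcal W(\mathcal G)$. Thus each projection in $Q$ preserves $P_{\mathcal G}w$, and it lowers the squared distance to that point by the squared length of its step. Let $D$ be the sum of these squared lengths during one application of $Q$, and let $m\le n^2$ be the number of links of $\mathcal H$.

Every intermediate flow is within $\sqrt{mD}$ of $w$. Each non-bridge link outside $\mathcal G$ carries zero in one of these flows. A bridge outside $\mathcal G$ does not separate $s_-$ from $s_+$, so it already carries zero in $w$. Hence $|w^e|\le\sqrt{mD}$ for every link $e$ outside $\mathcal G$.

Set these entries to zero. The resulting error in the divergence is supported on the agents of $\mathcal G$, sums to zero, and has $\ell_1$ norm at most $2m\sqrt{mD}$. Correct it along a spanning tree of $\mathcal G$, changing each tree link by at most $m\sqrt{mD}$. We obtain a point of $\mathcal W(\mathcal G)$ at squared distance at most $m^4D$ from $w$.

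Therefore $D\ge n^{-8}\|w-P_{\mathcal G}w\|^2$. Iterating proves the lemma. ∎

### E. Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound, take $\Delta_0$ large in terms of $\alpha$ and $\rho$.

*1) The fixed graph.* Add agents with signal zero to $\mathcal H_0$ until there are $n$ agents. On the $n-2$ agents other than $s_\pm$, superimpose a graph with bounded degree and edge expansion bounded below. Such graphs exist for all large sizes [22]. The resulting *sparse graph* $\mathcal H$ has degrees at most $\Delta$, and $s_\pm$ are still leaves. When $\Delta=n-1$, we may instead take $\mathcal H$ complete.

Fix any integer $T\ge n^5$. A *flap* of a non-bridge link removes it, waits $T$ steps, restores it, and waits $T$ more steps. In an *ideal flap*, each wait is replaced by projection onto the fixed points, as described in Lemma 3.

*2) Ideal flaps.* Start from a state $(0,w)$ with $w\in\mathcal W(\mathcal H)$. In the sparse graph, both endpoints of a non-bridge link $e$ have signal zero, so the restored link starts at zero. The ideal flap is then exactly $w\mapsto P_{\mathcal H-e}w$.

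In the complete graph, write $w=\bar w+\zeta$, where $\bar w^{ij}=(u^j-u^i)/n$ and $\zeta$ is a circulation. The flow $\bar w$ is orthogonal to all circulations.

A flap of $e=(i,j)$ preserves $\Pi_{\mathcal H-e}\zeta$. After the first projection, $\zeta^e=-\bar w^e$. Restoration adds $\rho(u^i-u^j)/2$ to the flow on $e$. The diagonal entries of $\Pi_{\mathcal H}$ equal $1-2/n$, by symmetry and its trace. The flap therefore ends with

$$
\zeta^e=-\Lambda\bar w^e,\qquad \Lambda=1+\rho(n-2)/2.
$$

A circulation is determined by its value on $e$ and its projection $\Pi_{\mathcal H-e}\zeta$. Hence the flap acts as $P_{\mathcal H-e}$ on the unit flow $\tilde w=\bar w+\zeta/\Lambda$. On the link $(h,v)$ of Lemma 4 we have $\bar w^{hv}=0$, so $w^{hv}=\Lambda\tilde w^{hv}$.

To treat both graphs together, set $\Lambda=1$ and $\tilde w=w$ in the sparse case.

*3) Approximation.* Start from any state reachable with at most $n$ agents and signals in $[-1,1]$. By Theorem 2, its norm is at most $n^{O(n)}$. Wait $T$ steps on $\mathcal H$. Then implement each projection of Lemma 4 by $R=n^{10}$ repetitions of the flaps in Lemma 5. This takes at most $5n^{12}q^{2L}$ flaps.

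Projections, standard iterations, deletions of components and insertions of constant components are all nonexpansive, so approximation errors add. Each ideal operation moves the origin by $O(\sqrt n)$. Since $q^{2L}\le n^n$, there are $n^{O(n)}$ ideal operations, and all ideal states have norm at most $n^{O(n)}$.

By Lemma 5, replacing a projection by ideal flaps contributes an error at most $n^{O(n)}e^{-n^2/2}$, including the factor $\Lambda$. By Lemma 3, each finite wait contributes at most $n^{O(n)}e^{-cT/n^3}$. The total error is $n^{O(n)}e^{-cn^2}$, which is below $1/(4n)$ for large $n$.

The final state is therefore within $1/(4n)$ of a fixed point $(0,w)$ with $w^{hv}\ge(q/20)^L$.

*4) The resulting error.* Now remove $(h,v)$. Since $u^v=0$ and $(\operatorname{div}w)^v=0$, the flows leaving $v$ on its other links sum to $w^{hv}$. By (10),

$$
y^v\ \ge\ \frac{w^{hv}-1/2}{1+\rho n}\ \ge\ \frac{(q/20)^L}{2(1+\rho n)}, \tag{15}
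$$

whereas the average is zero. With $T=n^5$, this happens within $n^{18}q^{2L}$ steps.

*5) Choice of $L$.* By (11),

$$
q^{2L^*}\ge(\Delta^n)^{1-O(\log\log\Delta/\log\Delta)},\qquad (q/20)^L=(q^{2L})^{1/2-O(1/\log\Delta)}.
$$

If $k<n^{19}$, the lower bound in (1) holds for $C\ge10$, because agent $s_+$ has error one at time zero. Otherwise, choose the largest $L\le L^*$ with $n^{18}q^{2L}\le k$. Since $q^2\le n$, we have $L\ge1$ and

$$
q^{2L}\ge\min\{k/n^{19},\,q^{2L^*}\}.
$$

Substitution in (15) proves the lower bound in (1).

For $k=\infty$, take $L=L^*$ and any $T\ge n^5$. Step 3 applies from every reachable state, so we may restore $(h,v)$ after $T$ steps and repeat the schedule indefinitely. ∎
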